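# Offline Policy Learning for Nonparametric Contextual Bandits from Near-Expert Data: A Sharp Threshold and Rates Beyond $1/N$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy learning in a $K$-armed contextual bandit with $\beta$-Hölder rewards on $[0,1]^d$. The $N$ observations come from an unknown, possibly adaptive behavior policy that takes an optimal action with probability at least $1/C^\star$. The known minimax theory requires $C^\star\ge2$ and so excludes near-expert data. We show that the minimax exponent jumps at exactly $C^\star=K/(K-1)$. Without a margin condition, the suboptimality at or above this threshold is at least of order $N^{-\beta/(2\beta+d)}$. Below it, the minimax rate is $N^{-\min\{\beta,d+1\}/d+o(1)}$ for every $\beta$ and $d$. This is faster than the usual imitation rate $1/N$ whenever $\beta>d$, and it needs no regularity of the decision regions. Under a margin condition the exponent has three regimes. For $\beta\le1$, one algorithm attains the minimax rate for all $C^\star\ge1$, up to logarithms, without knowing $C^\star$. The main tool is a multiscale count of thin regions cut out by smooth functions.

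## 1 Introduction

Logged decisions are often made by someone competent, such as a physician or a mature recommendation system. Such a log is informative in two ways. The rewards reveal how good the chosen actions were, and the choices themselves suggest which action is best.

Rashidinejad et al. (2021) used the single-policy concentrability coefficient $C^\star$ to place these two kinds of information on one scale. Expert data have $C^\star=1$, while exploratory data have larger $C^\star$. In tabular contextual bandits the rate moves from $1/N$ to $1/\sqrt N$ as $C^\star$ grows.

Anonymous (n.d.) carried this notion to nonparametric bandits. For smoothness $\beta\le1$ and margin exponent $\alpha$, they proved that pessimism attains the rate $(N/C^\star)^{-\beta(1+\alpha)/(2\beta+d)}$ up to logarithms. Their matching lower bound assumes $C^\star\ge2$. This leaves the imitation end of the scale open. How good must the behavior policy be before its choices improve the rate, and what is the rate then? We answer both questions, allowing arbitrary smoothness.

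### 1.1 Main contributions

First, we determine the minimax exponent for fixed $C^\star<K/(K-1)$. It equals $\beta(1+\alpha)/d$ when $\beta\le1$. For $\beta>1$ it equals

$$\theta=\min\left\{\frac{\beta(1+\alpha)}{d},\ \frac{2\beta}{\beta+d-1},\ \frac{d+1}{d}\right\}.\tag{1}$$

This holds in the customary range $\alpha\beta\le1$, and also for $\alpha=1$, which corresponds to transversal crossings. When $\alpha>0$ and $\max\{1,d-1\}<\beta<d+1$, the result assumes that the optimal arm is almost everywhere unique. In all other cases ties are arbitrary. At $\alpha=0$, formula (1) becomes $\min\{\beta,d+1\}/d$. Thus smoothness helps until there are exactly $d+1$ derivatives.

Second, we prove that the threshold is sharp. As soon as $C^\star\ge K/(K-1)$, no method improves on the exponent $\beta(1+\alpha)/(2\beta+d)$. For $K\ge3$ the threshold is smaller than the value $2$ suggested by majority voting. For example, with $d=2$, $\beta=3$ and no margin condition, the rate is $N^{-3/2+o(1)}$ below the threshold and no better than $N^{-3/8}$ at it.

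Third, for $\beta\le1$ we find the rate for every $C^\star\ge1$, including the window in which $C^\star$ approaches the threshold as $N$ grows. A simple algorithm attains it without knowing $C^\star$. All our upper bounds allow adaptively collected data.

### 1.2 Related work

**Nonparametric contextual bandits.** The online theory was developed by Rigollet & Zeevi (2010) and Perchet & Rigollet (2013). Hu et al. (2022) treated higher smoothness under a regularity condition on the optimal decision regions. Cai et al. (2024) used offline data under uniform coverage. Our model is that of Anonymous (n.d.). The pessimistic part of Algorithm 2 and the case $C^\star\ge2$ of Theorem 3.3 follow their arguments.

**Learning from demonstrations.** Rates of order $1/N$ are known for tabular models (Rajaraman et al., 2020), finite policy classes (Foster et al., 2024), finite reward classes (Joshi et al., 2025) and noiseless inverse optimization (Fatemi et al., 2026). Like Joshi et al., we restrict the complexity of the rewards and not that of the demonstrator. Their distribution-free bound, applied to a net of the Hölder class, gives about $N^{-\beta/(\beta+d)}$ for expert data. Our faster rates use the lower bound on the context density. For bandits without contexts, Rashidinejad et al. (2021) observed that the most frequently played arm is very accurate when $C^\star<2$.

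**Classification and tame geometry.** The second rate in (1) is the square of the rate for estimating a smooth boundary graph (Korostelev & Tsybakov, 1993). Audibert & Tsybakov (2007) obtained rates beyond $1/N$ under strong margin conditions. Here the decision boundary can be any closed nowhere dense set, and no margin is needed. We use Yomdin–Gromov parametrization and the quantitative Sard theorem. The device of absorbing constants into a large subdivision factor is in the spirit of Yomdin (1987). Buhovsky et al. (2022) used multiscale polynomial approximation to count deep nodal domains. Our count must also keep track of their volumes.

## 2 Problem setup

Let $\mathcal X=[0,1]^d$ and $K\ge2$, and write $|E|$ for the Lebesgue measure of $E\subset\mathcal X$. The vectors $(X_i,Y_i^{(1)},\dots,Y_i^{(K)})$, $i\le N$, are i.i.d. The law $P_X$ has a density between $\underline c>0$ and $\bar c$. Rewards lie in $[0,1]$, with $\mathbb E[Y_i^{(a)}\mid X_i]=f_a(X_i)$.

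The action $A_i$ is drawn from an unknown distribution $\mu_i(\cdot\mid X_i,\mathcal F_{i-1})$, where $\mathcal F_{i-1}$ is the past. The learner observes $(X_i,A_i,Y_i^{(A_i)})_{i\le N}$. Define

$$\Delta_a(x)=\max_bf_b(x)-f_a(x),\qquad \mathrm{SubOpt}(\pi)=\int\Delta_{\pi(x)}(x)\,dP_X(x).$$

### 2.1 Assumptions

Put $m=\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the functions $\mathcal X\to[0,1]$ whose partial derivatives of orders $1,\dots,m$ are bounded by $L$, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant $L$.

**Assumption 2.1 (Smoothness).** Each $f_a$ belongs to $\mathcal H$.

Let $\Delta(x)$ be the smallest positive value among the $\Delta_a(x)$, or zero if there is none.

**Assumption 2.2 (Margin).** For all $\delta>0$, $P_X(0<\Delta\le\delta)\le C_\alpha\delta^\alpha$.

We take $\alpha\ge0$ and $C_\alpha\ge1$, so $\alpha=0$ imposes nothing. The assumption implies that every policy satisfies

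$$\int\Delta_{\pi(x)}(x)\mathbf 1\{\Delta_{\pi(x)}(x)\le\delta\}\,dP_X(x)\le C_\alpha\delta^{1+\alpha}.\tag{2}$$

### 2.2 Coverage condition

**Definition 2.3.** An instance has coverage $C^\star\ge1$ if there is a measurable selection $\pi^\star(x)\in\arg\max_af_a(x)$ such that, almost surely,

$$\frac1N\sum_{i=1}^N\mu_i(\pi^\star(x)\mid x,\mathcal F_{i-1})\ge\frac1{C^\star}\quad\text{for all }x.$$

The distance below the threshold is measured by

$$\gamma=\left(\frac1{C^\star}-\frac{K-1}{K}\right)_+.$$

Let $\mathcal P$ be the class of instances satisfying these conditions. Let $\mathcal P^{\mathrm u}\subset\mathcal P$ contain those whose optimal arm is almost everywhere unique. Constants $c,C$ may change between lines. They may depend on $d,K,\alpha,\beta,L,C_\alpha,\underline c,\bar c$ and on the accuracy $\varepsilon$ below, but not on $N$ or $C^\star$.

## 3 Minimax rates

Suppose $\gamma>0$. An arm that is suboptimal throughout a set is then played there with average probability at most $1/K-\gamma$. Hence the most frequent arm in a large enough set should be optimal somewhere in it. We impose this requirement on many curved sets.

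A *test set* has the form

$$E=\{x\in Q:q_1(x)>0,\dots,q_K(x)>0\}.$$

Here $Q$ is a closed dyadic cube of side at least $1/N$. Each $q_b$ is a polynomial of degree at most $m$ with integer coefficients bounded by $N^{\beta+2}$ in absolute value. There are at most $N^C$ test sets. Let $\hat a(E)$ be the most frequent action among the observations with $X_i\in E$, with ties resolved by index.

> **Algorithm 1** Pairwise comparison over plausible rewards
>
> **Require:** Point $x$, logged contexts and actions, volume parameter $v$.
>
> 1. Let $\mathcal S$ contain every $\tilde f\in\mathcal H^K$ such that, for each test set with $|E|\ge v$, arm $\hat a(E)$ is optimal under $\tilde f$ at some point of $E$.
> 2. Set $U_{ab}(x)=\sup_{\tilde f\in\mathcal S}\{\tilde f_a(x)-\tilde f_b(x)\}$.
> 3. Return as $\hat\pi(x)$ the first arm $a$ with $U_{ba}(x)\le K^2U_{ab}(x)$ for all $b$.

Such an arm exists. Equal constant rewards belong to $\mathcal S$, so $U_{ab}\ge0$. For each of the $K^2$ ordered pairs, choose a vector in the closure of $\{\tilde f(x):\tilde f\in\mathcal S\}$ that attains the corresponding supremum. Let $z$ be the sum of these vectors and let $a$ maximize $z_a$. Then $0\ge z_b-z_a\ge U_{ba}-(K^2-1)U_{ab}$ for every $b$.

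**Theorem 3.1.** *Let $\beta>1$ and $\gamma>0$. Suppose that $\alpha\beta\le1$ or $\alpha=1$. There is a constant $C_0$ such that, for every $v\ge C_0\log N/(N\gamma^2)$ and every $\varepsilon>0$, Algorithm 1 satisfies*

$$\sup_{\mathcal P^{\mathrm u}}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le Cv^{\theta-\varepsilon}.$$

*The same bound holds over all of $\mathcal P$ if $\alpha=0$, or $\beta\le d-1$, or $\beta\ge d+1$.*

The proof is in Section 5. The algorithm uses neither the rewards nor $\alpha$. The single choice $v=(\log N)^2/N$ gives $N^{-\theta+o(1)}$ for every fixed $C^\star<K/(K-1)$.

The next two results apply to every learner, including those that use rewards. In both, $C_\alpha$ is assumed to exceed a constant depending on $d,\beta,L$. They are proved in Appendix B.

**Theorem 3.2.** *Let $\beta>1$, and suppose that $\alpha\beta\le1$ or $\alpha=1$. For every $C^\star\ge1$ and every learner,*

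$$\sup_{\mathcal P^{\mathrm u}}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge cN^{-\theta}.$$

The three terms of (1) come from many shallow bumps, one oscillating boundary, and one small steep region at a corner of the cube.

**Theorem 3.3.** *Let $\beta>0$, $\alpha\beta\le1$ and $1\le C^\star\le N$. For every learner,*

$$\sup_{\mathcal P}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\min\left\{(N\gamma^2)^{-1/d},\ (N/C^\star)^{-1/(2\beta+d)}\right\}^{\beta(1+\alpha)},$$

*where the first entry is infinite if $\gamma=0$.*

To see where $K/(K-1)$ comes from, let $K-1$ arms be tied for best. The behavior policy can alternate among them on a spatial scale too fine to observe, while playing the bad arm with probability $1/K$. Its actions then look uniform, although $C^\star=K/(K-1)$.

## 4 Adaptivity to the coverage coefficient

Algorithm 1 presumes that $C^\star$ is below the threshold. For $\beta\le1$ this knowledge is unnecessary: the learner can imitate unless the rewards prove that another arm is better.

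Set $u=C_0\log N$ and use the half-open dyadic cubes of volume at least $u/N$. Let $N(Q)$ count the contexts in $Q$. Let $N(Q,a)$ and $\bar Y(Q,a)$ be the number of pulls and the mean observed reward of arm $a$ there. Define

$$\mathrm{rad}(Q,a)=\sqrt{u/N(Q,a)}+L\,\mathrm{diam}(Q)^\beta,$$

$$\mathrm{LCB}_a(x)=\max_{Q\ni x}(\bar Y-\mathrm{rad})(Q,a),\qquad \mathrm{UCB}_a(x)=\min_{Q\ni x}(\bar Y+\mathrm{rad})(Q,a).$$

The radius is infinite if there are no pulls. We say that $a$ *leads* in $Q$ if $Q$ has side at most $(u/N)^{1/(2\beta+d)}$ and

$$N(Q,a)-N(Q)/K>\sqrt{uN|Q|}.$$

> **Algorithm 2** Imitation with a pessimistic veto
>
> **Require:** Point $x$, offline dataset.
>
> 1. Let $a_1$ maximize $\mathrm{LCB}_a(x)$.
> 2. Among cubes that contain $x$ and have a leader, take the smallest. Let $a_0$ be one of its leaders.
> 3. Return $a_0$ if it exists and $\mathrm{UCB}_{a_0}(x)\ge\mathrm{LCB}_{a_1}(x)$. Otherwise return $a_1$.

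**Theorem 4.1.** *Let $\beta\le1$ and $\alpha\beta\le1$, and let $C_0$ be sufficiently large. For every $C^\star\ge1$, the output $\tilde\pi$ of Algorithm 2 satisfies*

$$\sup_{\mathcal P}\mathbb E\,\mathrm{SubOpt}(\tilde\pi)\le C\min\left\{\left(\frac{\log N}{N\gamma^2}\right)^{1/d},\ \left(\frac{C^\star\log N}{N}\right)^{1/(2\beta+d)}\right\}^{\beta(1+\alpha)}.$$

Appendix A.1 contains the proof. The bound matches Theorem 3.3 up to logarithms. In particular, the choices of the behavior policy begin to improve the rate when $\gamma$ is about $N^{-\beta/(2\beta+d)}$.

## 5 Proof of main results

We now analyze Algorithm 1. The data force errors of size $t$ to occupy volume $O(v)$ in each cube of side about $t^{1/\beta}$. Summing over all cubes cannot give a bound below $v$. The main step shows that few cubes contain such an error at all. An error requires a region that is thin in some directions, and each thin direction limits how many of these regions there can be.

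Fix $\varepsilon\in(0,1)$. Since suboptimality is at most one and $v\ge1/N$, we may assume that $v$ is small and $N$ is large. All lemmas other than Lemma 5.4 are proved in Appendix A.2.

**Lemma 5.1.** *With probability at least $1-N^{-2}$, the true reward vector $f$ belongs to $\mathcal S$.*

We work on this event, and the rest of the argument is deterministic. A *family* $\mathcal G$ is a nonempty set of differences of two functions in $\mathcal H$. Its *score* at level $\tau>0$ is

$$\sigma_{\mathcal G,\tau}(x)=\frac{\sup_{g\in\mathcal G}g(x)}{\tau+\|\mathcal G\|(x)},\qquad \|\mathcal G\|(x)=\sup_{g\in\mathcal G}|g(x)|.$$

Fix an arm $a$ and a level $t\in(0,1]$. Put $\kappa=1/(3K^2)$ and

$$Z=\{x:\hat\pi(x)=a,\ t<\Delta_a(x)\le2t\}.$$

**Lemma 5.2.** *The set $Z$ is covered by at most $K2^K$ sets $Z_F=Z\cap\{F\ge\kappa\}$, where*

$$F=\min_{b\in[K]}\sigma_{\mathcal G_b,t},\qquad \mathcal G_b\subset\{\tilde f_{b'}-\tilde f_b:\tilde f\in\mathcal S,\ b'\in[K]\}.$$

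Fix one such $F$.

**Lemma 5.3.** *There is $c_0\in(0,1)$ such that every dyadic cube $B$ of side $W\ge1/N$ with $W^\beta\le c_0t$ satisfies $|B\cap\{F\ge\kappa/2\}|\le Cv$.*

Let $R$ be a sufficiently large power of two, depending only on $\varepsilon$ and the model constants. Subdivide $\mathcal X$ repeatedly, giving each closed cube $R^d$ children. Let $W$ be the largest side in this tree with $W^\beta\le c_0t$, so that $W^\beta\asymp t$. We call the cubes of side $W$ *leaves*.

**Lemma 5.4 (Counting thin regions).** *Suppose $W^d\ge v$. Each leaf can be assigned a profile $W\le\ell_1\le\dots\le\ell_d\le1$ of powers of $R$ with the following properties, where $\Pi=\ell_1\cdots\ell_d$.*

*(i) If the leaf meets $Z_F$, then $t^d\,\Pi^{1-\beta}\le Cv$.*

*(ii) If $\alpha=0$ or the instance lies in $\mathcal P^{\mathrm u}$, at most $CW^{-\varepsilon}\ell_d^{\alpha\beta}/\Pi$ leaves with a given profile meet $Z_F$.*

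For low smoothness a simpler count suffices, and it allows ties.

**Lemma 5.5.** *Let $\zeta=\min\{\alpha\beta,1\}$. At most $CW^{\zeta-d-\varepsilon}$ leaves meet $Z$.*

### 5.1 Proof of Theorem 3.1

Split the errors into levels $t=2^{-j}$. By (2), the levels with $W^d<v$ cost at most $Cv^{\beta(1+\alpha)/d}$ together. There are $O(\log(1/v))$ other levels. The failure probability $N^{-2}$ is at most $v^\theta$, since $\theta\le2$. As $\varepsilon$ is arbitrary, it suffices to prove

$$t|Z_F|\le Cv^{\theta-2\varepsilon}\qquad\text{when }W^d\ge v.\tag{3}$$

#### 5.1.1 The case $\beta\le d-1$

Inequality (2) and Lemmas 5.3 and 5.5 give

$$t|Z_F|\le C\min\{W^{\beta(1+\alpha)},\ v^{1-\varepsilon}W^{\beta+\zeta-d}\}.$$

Here $\beta+\zeta\le d$. Use the first bound when $W\le v^{1/(\alpha\beta+d-\zeta)}$ and the second otherwise. Apart from the factor $v^{-\varepsilon}$, the resulting exponent of $v$ is $\beta(1+\alpha)/(\alpha\beta+d-\zeta)$. This is the first term of (1) if $\alpha\beta\le1$, and the second if $\alpha=1$.

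#### 5.1.2 The case $\beta>d-1$

If $\beta\ge d+1$, then $\theta=1+1/d$ for every $\alpha$, so we may set $\alpha=0$. Thus Lemma 5.4(ii) applies in all remaining cases of the theorem.

There are $O(\log^d(1/v))$ profiles. Fix the profile of a leaf meeting $Z_F$, and put

$$w=W/\ell_d,\qquad P=\Pi/\ell_d^d,\qquad \nu=v/\ell_d^d\le1,\qquad M=w^\beta/P.$$

By Lemmas 5.3 and 5.4(ii), this profile contributes at most

$$Cv^{-\varepsilon}\ell_d^{\beta(1+\alpha)}\nu M\tag{4}$$

to $t|Z_F|$. The ordering of the $\ell_k$ and Lemma 5.4(i) give

$$w^{d-1}\le P\le1,\qquad w^{\beta d}P^{1-\beta}\le C\nu.$$

If $\beta\ge d+1$, then $M^d\le C\nu P^{\beta-1-d}\le C\nu$. Hence $\nu M\le C\nu^{1+1/d}$.

If $d-1<\beta<d+1$, we use the two consequences

$$M\le w^{\beta-d+1},\qquad M^{\beta-1}\le C\nu\,w^{-\beta(d+1-\beta)}.$$

Let $w_0=\nu^{1/(\beta+d-1)}$. The first bound for $w\le w_0$ and the second for $w>w_0$ both give $M\le Cw_0^{\beta-d+1}$. Hence $\nu M\le C\nu^{2\beta/(\beta+d-1)}$.

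In either case $\nu M\le C\nu^\theta$. Therefore (4) is at most

$$Cv^{\theta-\varepsilon}\ell_d^{\beta(1+\alpha)-d\theta}\le Cv^{\theta-\varepsilon}.$$

Summing over profiles proves (3). ∎

### 5.2 Proof of Lemma 5.4

We use two published results. Write $s_k$ for the $k$th largest singular value.

**Fact 1** (Yomdin–Gromov lemma; Gromov, 1987, §3.3; see Binyamini & Novikov, 2019, §1.1). *For each $r$, a $d$-dimensional semialgebraic set $X\subset[-1,1]^n$ is covered by the images of at most $C$ maps $(0,1)^d\to X$ whose derivatives up to order $r$ are continuous and bounded by $C$. The constant depends only on $n$, $r$, and the number and degrees of the defining polynomials.*

**Fact 2** (Quantitative Sard theorem; Yomdin, 1983; Yomdin & Comte, 2004, Chapter 9). *Suppose $\phi:(0,1)^d\to\mathbb R^d$ has derivatives of orders $1,\dots,r+1$ bounded by $M_0$. For $R\ge1$ and $k\in[d]$, the image of $\{s_k(D\phi)\le1/R\}$ is covered by $C(d,r,M_0)R^{k-1+d/r}$ balls of radius $1/R$.*

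Fact 2 is the cited theorem applied to a $C^r$ extension of $\phi$ to a ball. The first $k-1$ singular values are bounded by a constant and the others by $1/R$.

For a dyadic cube $Q$ of side $\ell$, let $Q^+$ be the box formed by all dyadic cubes of side $\ell$ in $\mathcal X$ that meet $Q$. For $g$ in a family, let $p_g$ be its Taylor polynomial of degree $m$ at the center of $Q$. There is a constant $L_0\ge1$ such that

$$|g-p_g|\le L_0\ell^\beta,\qquad \mathrm{Lip}(g-p_g)\le L_0\ell^{\beta-1}\qquad\text{on }Q^+.\tag{5}$$

The bounded set $\{p_g:g\in\mathcal G\}$ contains a basis $p_1,\dots,p_n$ of its span whose absolute determinant is at least half the supremum. Here $n\le\binom{m+d}{d}$. Cramer's rule gives

$$p_g=\sum_jc_j(g)p_j,\qquad |c_j(g)|\le2.\tag{6}$$

This is a barycentric spanner (Awerbuch & Kleinberg, 2008).

**Step 1: charts on which the scores vary slowly.** We track $2K$ families: the $\mathcal G_b$, and the singletons $\{g_b\}$ with $g_b=f_b-f_a$. Fix an integer $r\ge2d/\varepsilon$. For a cube $Q$ of side $\ell$, put $T=t+\ell^\beta$. For each tracked family define

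$$\Lambda=T+\sum_j|p_j|,\qquad \Psi=(T,p_1,\dots,p_n)/\Lambda.$$

Rescale $Q^+$ to the unit cube. The joint graph of the $2K$ maps $\Psi$ is a $d$-dimensional semialgebraic set of bounded complexity, with coordinates in $[-1,1]$. By Fact 1, at most $C$ *charts* $\phi:(0,1)^d\to Q^+$ cover $Q^+$. Their derivatives of orders $1,\dots,r+1$ are bounded by $C\ell$, and every $\Psi\circ\phi$ is $C$-Lipschitz.

For each member of a tracked family,

$$\frac g\Lambda=\sum_jc_j(g)\frac{p_j}\Lambda+\frac{g-p_g}{T}\cdot\frac T\Lambda.$$

By (5) and (6), $(g/\Lambda)\circ\phi$ is $C$-Lipschitz, uniformly in $g$. Let $0<\tau\le T$. After division by $\Lambda$, the numerator and denominator of $\sigma_{\mathcal G,\tau}$ are therefore $C$-Lipschitz along the chart.

Also $\Lambda\le C(T+\|\mathcal G\|)$, so this normalized denominator is at least $\tau/(CT)$. Since $|\sigma_{\mathcal G,\tau}|\le1$, we conclude that

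$$\mathrm{Lip}(\sigma_{\mathcal G,\tau}\circ\phi)\le CT/\tau.\tag{7}$$

No constant in this step depends on $R$.

**Step 2: good cubes and profiles.** Call a child $Q'$ of $Q$ *$k$-good* if $(Q')^+$ avoids $\phi(\{s_k(D\phi)\le\ell/R\})$ for every chart $\phi$ of $Q$. Declare the root $k$-good for every $k$.

Apply Fact 2 to $\phi/\ell$. At most $C_1R^{k-1+d/r}$ children fail to be $k$-good, where $C_1$ does not depend on $R$. Take $R^{\varepsilon/2}\ge C_1$. Then

$$\text{each cube has at most }R^{k-1+\varepsilon}\text{ children that are not }k\text{-good}.\tag{8}$$

From here on, constants may depend on $R$.

For a leaf, let $\ell_k$ be the side of its smallest $k$-good ancestor, counting the leaf itself. A $k$-good cube is $(k-1)$-good, so $\ell_1\le\dots\le\ell_d$.

**Step 3: discs in good cubes.** A *$k$-disc of size $\rho$ at $y$* is a subset of $\mathcal X$ within distance $\rho$ of $y$ that is the image of a closed $k$-dimensional ball of radius $c\rho$ under a continuous map that does not decrease distances. A $d$-disc has volume at least $c\rho^d$, because the inverse map is 1-Lipschitz.

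Let $Q$ be $k$-good with side $\ell\ge W$, so that $T=t+\ell^\beta\asymp\ell^\beta$. We claim that for every $y\in Q^+$ and $0<\rho\le\ell$ there is a $k$-disc of size $\rho$ at $y$ on which

$$|\sigma_{\mathcal G,\tau}-\sigma_{\mathcal G,\tau}(y)|\le C\rho\,\ell^{\beta-1}/\tau\tag{9}$$

for all tracked families and all $0<\tau\le T$.

Write $y=\phi(z)$ for a chart of the parent of $Q$. Goodness gives $s_k(D\phi(z))>\ell$. Put $\delta=c\rho/\ell$ with $c$ small. The open unit cube contains a closed ball of radius $\delta$ within distance $C\delta$ of $z$. Take its central section parallel to the first $k$ right singular vectors of $D\phi(z)$.

On this section $\|D\phi-D\phi(z)\|\le C\ell\delta\le\ell/2$. Thus $\phi$ multiplies distances in the section by at least $\ell/2$. Its image is the required disc, and (7) gives (9). For the root, use the identity map on $\mathcal X$. The scores are $C/\tau$-Lipschitz there because $\beta>1$.

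**Step 4: proof of (i).** Let $x\in B\cap Z_F$ for a leaf $B$, and set

$$\rho_k=c_12^{-k}\,t\,\ell_k^{1-\beta}.$$

Then $\rho_{k+1}\le\rho_k/2$. Choose $c_1$ small enough that $2\rho_1\le W$ and that the right side of (9) is at most $\kappa/(2d)$ when $(\rho,\ell,\tau)=(\rho_k,\ell_k,t)$. At every $y\in B^+$ there is then a $k$-disc of size $\rho_k$ on which $F\ge F(y)-\kappa/(2d)$.

Start with such a 1-disc at $x$. On each $k$-disc with $k<d$, select at least $c(\rho_k/\rho_{k+1})^k$ points that are $4\rho_{k+1}$-separated. Attach such a $(k+1)$-disc at each selected point. The construction stays within distance $2\rho_1$ of $x$, and hence in $B^+$.

All descendants of a point selected on a $k$-disc lie at distance less than $2\rho_{k+1}$ from it. The final $d$-discs are therefore disjoint. On all of them $F\ge\kappa/2$, so

$$|B^+\cap\{F\ge\kappa/2\}|\ge c\rho_d^d\prod_{k<d}\left(\frac{\rho_k}{\rho_{k+1}}\right)^k=c\prod_{k=1}^d\rho_k\ge c\,t^d\,\Pi^{1-\beta}.$$

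The box $B^+$ consists of at most $3^d$ leaves. Lemma 5.3 bounds the left side by $Cv$, which proves (i).

**Step 5: proof of (ii).** We first show that at most $C\ell^{\alpha\beta-d}$ $d$-good cubes of side $\ell\ge W$ meet $Z$. This is trivial if $\alpha=0$, so assume the instance lies in $\mathcal P^{\mathrm u}$.

Let such a cube $Q$ contain $x\in Z$. By Step 3 with $\tau=T$ and $\rho=c\ell$, there is a set $\Gamma\subset Q^+$ of volume at least $c\ell^d$ on which every $g_b/(T+|g_b|)$ is within $1/12$ of its value at $x$. Since $g_b(x)\le2T$, we get $g_b\le3T$ on $\Gamma$ for every $b$. Thus $\Delta_a\le3T$ there.

If $b$ is optimal at $x$, then $b\ne a$ and $g_b(x)>0$. It follows that $g_b\ge-T$ and $\Delta_b\le4T$ on $\Gamma$. Uniqueness now gives $0<\Delta\le4T$ almost everywhere on $\Gamma$. The boxes $Q^+$ have bounded overlap, so the margin condition proves the claimed count.

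Finally, put $\ell_0=W$. On the path to a leaf with the given profile, no cube with side in $[\ell_{k-1},\ell_k)$ is $k$-good. By (8), a cube of side $\ell_d$ contains at most

$$\prod_{k=1}^d(\ell_k/\ell_{k-1})^{k-1+\varepsilon}\le W^{-\varepsilon}\ell_d^d/\Pi$$

such leaves. Multiplying the two counts proves (ii). ∎

## 6 Discussion

In nonparametric bandits, the passage from imitation to reward-based learning is a phase transition at $C^\star=K/(K-1)$. Below the threshold, the logged actions alone attain the minimax exponent. For $\beta>d$ that exponent exceeds one, however singular the decision regions are.

Several questions remain. Theorem 3.1 loses an arbitrarily small power of $N$, and we make no claim that Algorithm 1 is computationally efficient. When $\alpha>0$ and $\max\{1,d-1\}<\beta<d+1$, we have not determined the exponent with ties. Our results place it between $\beta/d$ and $\theta$. For $\beta>1$ we prove only a lower bound above the threshold, and we do not adapt across it. Lastly, the lower bound $N^{-1-1/d}$ uses a corner of the cube, so the limiting exponent may differ on other domains.

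## References

Anonymous. Offline policy learning for nonparametric contextual bandits under relaxed coverage. Manuscript under double-blind review, n.d.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

G. Binyamini and D. Novikov. Complex cellular structures. *Annals of Mathematics*, 190, 2019.

L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljević. Coarse nodal count and topological persistence. Preprint, 2022.

C. Cai, T. T. Cai, and H. Li. Transfer learning for contextual multi-armed bandits. *Annals of Statistics*, 52, 2024.

P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

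D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146, 1987.

Y. Hu, N. Kallus, and X. Mao. Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research*, 70, 2022.

N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Annals of Statistics*, 41, 2013.

N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

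P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.

R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159, 1993.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264, 1983.

Y. Yomdin. Volume growth and entropy. *Israel Journal of Mathematics*, 57, 1987.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## A Proof of upper bounds

For a fixed set $E$ and arm $a$, let

$$\xi_i=\mathbf 1\{X_i\in E\}\big(\mathbf 1\{A_i=a\}-1/K\big),\qquad V(E,a)=\sum_i\mathbb E[\xi_i\mid\mathcal F_{i-1}].$$

We have $|\xi_i|\le1$ and $\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\le P_X(E)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, successive conditioning gives

$$\mathbb E\exp\Big(\lambda\sum_i\xi_i-\lambda V(E,a)\Big)\le\exp\big(\lambda^2NP_X(E)\big),\qquad|\lambda|\le1.\tag{10}$$

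If $\gamma>0$ and $a$ is suboptimal throughout $E$, Definition 2.3 gives

$$V(E,a)\le-\gamma NP_X(E).\tag{11}$$

### A.1 Proof of Theorem 4.1

We may assume $u\le N$. For large $C_0$, the following hold with probability at least $1-N^{-2}$, simultaneously for all arms and all cubes used by the algorithm.

- (a) $|\bar Y(Q,a)-f_a(x)|\le\mathrm{rad}(Q,a)$ for $x\in Q$.
- (b) $N(Q)\ge\underline cN|Q|/2$ and $|N(Q,a)-N(Q)/K-V(Q,a)|\le\sqrt{uN|Q|}$.
- (c) If $|Q|\ge uC^\star/N$, at least $\underline cN|Q|/(2C^\star)$ observations in $Q$ have $A_i=\pi^\star(X_i)$.

For (a), use Azuma's inequality and a union bound over the number of pulls. For (b), use Chernoff's inequality and (10). For (c), use the martingale Chernoff inequality, as the conditional probabilities sum to at least $NP_X(Q)/C^\star$. The failure probability is within the claimed bound because $\beta(1+\alpha)\le2$.

Put $h_0=(u/(N\gamma^2))^{1/d}$ and $h_1=(uC^\star/N)^{1/(2\beta+d)}$.

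**The bound $Ch_1^{\beta(1+\alpha)}$.** We may assume $h_1\le1$. Take the cube containing $x$ with side in $[h_1,2h_1)$. By (c), an arm that is optimal somewhere in it has at least $cNh_1^d/C^\star$ pulls there. Hence

$$f_{a_1}(x)\ge\mathrm{LCB}_{a_1}(x)\ge\max_bf_b(x)-Ch_1^\beta.$$

Suppose the output $a$ has $t<\Delta_a(x)\le2t$, where $t\ge C'h_1^\beta$ and $C'$ is large. Then $a=a_0$, and it was not vetoed. Let $B\ni x$ be dyadic with a side $W\asymp t^{1/\beta}$ chosen so that $W\ge h_1$ and $L\,\mathrm{diam}(B)^\beta\le t/8$. We have

$$\max_bf_b(x)-t/4\le\mathrm{UCB}_a(x)\le f_a(x)+2\,\mathrm{rad}(B,a),$$

and therefore $N(B,a)\le16u/t^2$.

Any cube that meets $B$ and has a leader lies inside $B$. The maximal such cubes in which $a$ leads are disjoint. By (b), each has $|Q|\le CN(Q,a)/N$. Thus $|B\cap\{a_0=a\}|\le Cu/(Nt^2)$.

Also $0<\Delta_a\le3t$ throughout $B$, so the margin condition permits at most $Ct^{\alpha-d/\beta}$ such cubes $B$. Level $t$ consequently costs at most $C(u/N)t^{\alpha-1-d/\beta}$. The exponent of $t$ is negative, and the dyadic sum is at most $Ch_1^{\beta(1+\alpha)}$. Inequality (2) handles smaller errors.

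**The bound $Ch_0^{\beta(1+\alpha)}$.** We may assume $\gamma>0$, so $C^\star<2$. We may also assume $h_0\le ch_1$ with $c$ small. By (b) and (11), every leader is optimal somewhere in its cube.

Choose $Q\ni x$ with side of order $h_0$ such that $\gamma\underline cN|Q|/K>2\sqrt{uN|Q|}$. It meets both size restrictions of the algorithm. If every arm is optimal somewhere in $Q$, then all gaps at $x$ are at most $Ch_0^\beta$.

Otherwise, (11) and $\sum_aV(Q,a)=0$ show that some arm has $V(Q,a)\ge\gamma NP_X(Q)/K$. That arm leads, by (b). So $a_0$ comes from a cube no larger than $Q$, and $\Delta_{a_0}(x)\le Ch_0^\beta$. By (a), a veto can only replace it by a better arm. Applying (2) finishes the proof. ∎

### A.2 Proof of helper lemmas

#### A.2.1 Proof of Lemma 5.1

Let $E$ be a test set with $|E|\ge v$, and let $a$ be suboptimal throughout $E$. The event $\hat a(E)=a$ implies $\sum_i\xi_i\ge0$. By (10) with $\lambda=\gamma/2$ and (11), its probability is at most $\exp(-\gamma^2N\underline cv/4)$. A union bound over at most $KN^C$ pairs proves the claim for large $C_0$. ∎

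#### A.2.2 Proof of Lemma 5.2

Let $x\in Z$, and let $b'$ be optimal at $x$. If $\Delta_b(x)\ge t/2$, choose $\mathcal G_b=\{f_{b'}-f_b\}$. Its score at $x$ is at least $1/3$.

Otherwise $U_{ba}(x)\ge f_b(x)-f_a(x)>t/2$. Choose $\mathcal G_b=\{\tilde f_a-\tilde f_b:\tilde f\in\mathcal S\}$. Since $U_{ba}(x)\le K^2U_{ab}(x)$, its score at $x$ is

$$\frac{U_{ab}}{t+\max\{U_{ab},U_{ba}\}}\ge\frac1{3K^2}.$$

The tuple of families is determined by $b'$ and $K$ binary choices. ∎

#### A.2.3 Proof of Lemma 5.3

Use (5) and (6) on $B$, and put $\eta=L_0W^\beta$. For each $b$, choose $\mathcal G_b'\subset\mathcal G_b$ of bounded size whose coefficient vectors form a $\kappa/2$-net of those of $\mathcal G_b$ in the $\ell^1$ norm. For every $g\in\mathcal G_b$, some $g'\in\mathcal G_b'$ then satisfies

$$|p_g-p_{g'}|\le\tfrac\kappa2(\|\mathcal G_b\|+\eta)\quad\text{on }B.$$

At any $x\in B$ with $F(x)\ge\kappa/2$, it follows that

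$$\max_{g'\in\mathcal G_b'}p_{g'}(x)\ge\sup_{g\in\mathcal G_b}g(x)-\tfrac\kappa2\|\mathcal G_b\|(x)-2\eta\ge\tfrac{\kappa t}2-2\eta.$$

Round the coefficients of $p_{g'}-2\eta$ to multiples of $N^{-\beta-1}$, obtaining $q_{g'}$. For large $N$, the rounding error on $\mathcal X$ is at most $N^{-\beta}\le\eta$, and $N^{\beta+1}q_{g'}$ is an admissible test polynomial. Moreover,

$$q_{g'}\le g'\ \text{ on }B,\qquad \max_{g'\in\mathcal G_b'}q_{g'}(x)\ge\kappa t/2-5\eta>0,$$

provided $c_0=\kappa/(11L_0)$.

Choosing one polynomial for each $b$ therefore covers $B\cap\{F\ge\kappa/2\}$ by a bounded number of test sets. On each such set $E$, every arm is suboptimal throughout $E$ under some member of $\mathcal S$. Applied to the arm $\hat a(E)$, the definition of $\mathcal S$ forces $|E|<v$. ∎

#### A.2.4 Proof of Lemma 5.5

The zero set of a nonzero polynomial of degree at most $2m$ meets at most $C(d,m)R^{d-1}$ children of a cube. This follows from the tube-volume bound of Wongkew (1993).

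Recall that $g_b=f_b-f_a$. Choose a constant $L_1\ge1$ with $2t\le L_1W^\beta$, and put $L_2=L_1+2L_0R^\beta$. Call a cube of side $\ell$ *calm* if, for each $b$, either $|g_b|\le L_2\ell^\beta$ throughout it or $|g_b|>L_1\ell^\beta$ throughout it. The root is calm.

Suppose a child of side $\ell$ is not calm. For some $b$, the Taylor polynomial $p$ of $g_b$ at the center of the parent is then nonconstant, and $|p|$ takes the value $(L_1+L_0R^\beta)\ell^\beta$ in the child. For large $R$, each cube therefore has at most $R^{d-1+\varepsilon}$ children that are not calm.

Let a leaf $B$ contain $x\in Z$. Let $Q$ be its smallest calm ancestor, possibly $B$ itself, with side $\ell$. Since $g_b(x)\le L_1\ell^\beta$, calmness and connectedness give $g_b\le L_2\ell^\beta$ on $Q$ for all $b$. Moreover, some $b$ satisfies

$$c\ell^\beta\le\sup_Q|g_b|\le L_2\ell^\beta.$$

If $Q=B$, take $b$ optimal at $x$. Otherwise take an arm witnessing that the next cube on the path to $B$ is not calm.

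By (5) and equivalence of norms on polynomials, this $g_b$ is $C\ell^{\beta-1}$-Lipschitz on $Q$. It is therefore nonzero on a subset of $Q$ of volume at least $c\ell^d$. On that subset $\Delta_a\ne\Delta_b$, and both are at most $2L_2\ell^\beta$. Hence $0<\Delta\le2L_2\ell^\beta$ there.

The margin condition allows at most $C\ell^{\zeta-d}$ such cubes $Q$. Each accounts for at most $(\ell/W)^{d-1+\varepsilon}$ leaves. Summing over $\ell\ge W$ and using $\zeta\le1$ gives $CW^{\zeta-d-\varepsilon}$. ∎

## B Proof of Theorems 3.2 and 3.3

Contexts are uniform and rewards are Bernoulli. Unused arms have mean zero. The constant $\lambda>0$ is small enough that all mean functions lie in $\mathcal H$ and those of the used arms take values in $[1/4,3/4]$. In each construction $1/h$ is an integer.

**Step 1: reduction to testing.** We use the following form of Assouad's argument. Let $\omega\in\Omega^J$, where $\Omega$ has $k$ elements, index reward functions and laws of $N$ i.i.d. observations. Suppose that:

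- changing one coordinate changes the law of one observation by squared Hellinger distance $H^2\le1/(4k^2N)$;
- there are disjoint sets $B_1,\dots,B_J$ such that, for each $x\in B_j$ and each arm $a$, some value of $\omega_j$ forces $\Delta_a(x)\ge\eta$.

Then the expected suboptimality of any learner, averaged over $\omega$, is at least

$$\frac{\eta}{2k}\sum_j|B_j|.\tag{12}$$

To prove this, fix $x\in B_j$ and the other coordinates. The $k$ data laws are pairwise within total variation distance $1/(2k)$. For each value of $\omega_j$, consider the event that $\hat\pi(x)$ has gap at least $\eta$ under that value. These events cover the sample space, so their probabilities under the respective laws sum to at least $1/2$. Averaging and integrating gives (12).

**Step 2: shallow bumps.** On the open unit cube define

$$\varphi(y)=\Big(\sum_{l=1}^d\frac1{y_l(1-y_l)}\Big)^{-\beta}.$$

If $\delta(y)$ is the distance to the boundary, then $\varphi\asymp\delta^\beta$ and $|D^j\varphi|\le C_j\delta^{\beta-j}$. Its extension by zero is therefore $\beta$-Hölder.

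Suppose $\alpha\beta\le1$, and put $s=h\lceil h^{\alpha\beta-1}\rceil\asymp h^{\alpha\beta}$. Tile the slab $\{x_1\le s\}$ by cells of side $h$. Let $\varphi_j$ be $\varphi$ transported to cell $j$. For $k\in\{2,K\}$, $\omega_j\in[k]$ and $a\le k$, set

$$f_a(x)=\frac12-\lambda h^\beta\sum_j\mathbf 1\{\omega_j=a\}\varphi_j(x)+\lambda\mathbf 1\{a=1\}(x_1-s)_+^\beta.$$

For $\delta\le1$,

$$P_X(0<\Delta\le\delta)\le Cs\min\{1,\delta^{1/\beta}/h\}+C\delta^{1/\beta}\le C\delta^\alpha.$$

Take $B_j$ to be the concentric cube of side $h/2$ in cell $j$. Whenever the Hellinger condition holds, (12) gives the lower bound $ch^{\beta(1+\alpha)}$.

For Theorem 3.2, take $k=2$ and always log the optimal arm, which is almost everywhere unique. Then $H^2\le2h^d$. Choosing $h^d$ to be a small multiple of $1/N$ gives the first term of (1). If $\alpha=1$ and $\beta>1$, that term is at least the second, so this construction is not needed.

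**Step 3: an oscillating boundary.** Let $d\ge2$ and $\beta>1$. Tile $[0,1]^{d-1}$ by cells of side $h$, with the corresponding $(d-1)$-dimensional bumps. For $\omega_j\in\{-1,1\}$, set

$$f_2=\frac12,\qquad f_1(x)=\frac12+\lambda\Big(x_1-\frac12-h^\beta\sum_j\omega_j\varphi_j(x_2,\dots,x_d)\Big).$$

The margin condition holds for every $\alpha\le1$, and the optimal arm is almost everywhere unique. Always log that arm.

Flipping $\omega_j$ changes the logged action on volume $O(h^{\beta+d-1})$. It changes reward means by $O(h^\beta)$ on volume $h^{d-1}$. Hence $H^2\le Ch^{\beta+d-1}$.

Take $B_j=\{\varphi_j\ge c,\ |x_1-1/2|\le h^\beta\varphi_j/2\}$ and $\eta\asymp h^\beta$. With $h^{\beta+d-1}$ a small multiple of $1/N$, (12) gives $ch^{2\beta}\asymp N^{-2\beta/(\beta+d-1)}$.

**Step 4: a steep corner.** For a single sign $\omega$, set

$$f_2=\frac12,\qquad f_1(x)=\frac12+\lambda\Big(\omega h-\sum_lx_l\Big),$$

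and always log the optimal arm. Again, uniqueness and the margin condition with $\alpha\le1$ hold.

Outside $\{\sum_lx_l\le h\}$, both instances log arm 2 with the same reward law. Thus $H^2\le2h^d$. On $B_1=\{\sum_lx_l\le h/2\}$, their optimal arms differ and the gaps are at least $\lambda h/2$. With $h^d$ a small multiple of $1/N$, (12) gives $cN^{-(d+1)/d}$.

For $d=1$ this also supplies the second term of (1). The expert logs in Steps 2–4 have coverage 1, so Theorem 3.2 follows for every $C^\star\ge1$. ∎

**Step 5: hiding the bad arm.** For Theorem 3.3 with $C^\star\le2$, use the rewards of Step 2 with $k=K$. In cell $j$, every arm other than $\omega_j$ is optimal.

Divide each cell into $n^d$ subcubes. On each subcube, independently choose $\pi^\star$ uniformly among these $K-1$ arms. The behavior policy plays $\pi^\star$ with probability $1-1/K+\gamma\ge1/C^\star$, and plays $\omega_j$ otherwise. Outside the slab it plays arm 1. Every realization is an instance in $\mathcal P$, and the suboptimality of a policy does not depend on this random selection.

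Two contexts share a subcube with probability at most $N^2n^{-d}$. As $n\to\infty$, the data law averaged over the selection therefore converges in total variation to an i.i.d. law. Under that law, cell $j$ has action probabilities

$$\frac1K-\gamma\ \text{ for arm }\omega_j,\qquad \frac1K+\frac{\gamma}{K-1}\ \text{ for each other arm}.$$

Because suboptimality is bounded, it suffices to apply (12) to these limiting laws. They satisfy $H^2\le Ch^d(\gamma^2+h^{2\beta})$. Taking $h$ to be a small multiple of $\min\{(N\gamma^2)^{-1/d},N^{-1/(2\beta+d)}\}$ proves the claim.

For $C^\star\ge2$ we follow Anonymous (n.d.). With the cells of Step 2 and signs $\omega_j$, take

$$f_1=\tfrac12+\lambda(x_1-s)_+^\beta,\qquad f_2=\tfrac12+\lambda h^\beta\sum_j\omega_j\varphi_j.$$

Play arm 2 with probability $1/C^\star$ and arm 1 otherwise. The margin calculation is unchanged, and $H^2\le Ch^{2\beta+d}/C^\star$. Choosing $h$ to be a small multiple of $(N/C^\star)^{-1/(2\beta+d)}$ in (12) completes the proof of Theorem 3.3. ∎
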